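# Zeroth-order Minimization of Non-smooth Finite Sums via Stored Gaussian Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box loss is often a sum of many terms, each depending on a few linear features of a high-dimensional parameter. We ask how many values of the total loss are needed to minimize it, with an $\ell_2$ penalty, to high accuracy. Suppose the loss is convex on $\mathbb R^d$, each non-smooth term depends on at most $k$ unknown features, and the whole sum depends on at most $N$. Simulating a gradient method costs about $dN$ values, and for a general non-smooth function of $N$ features no method does better. We give a method that uses $\tilde O(dk+N^2)$ values, and we show that this is optimal up to logarithmic factors. The dimension therefore multiplies only the rank of a single term. For example, a support vector machine on $n$ hidden examples can be trained from $\tilde O(d+n^2)$ values of its loss. The method stores one set of Gaussian directions per epoch. It uses them to measure the sampling error of a subgradient estimate, and then removes that error geometrically.

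## 1 Introduction

Derivative-free methods are used when a model reports its loss and nothing else. They typically need $d$ times as many queries as gradient methods, where $d$ is the number of parameters [2, 3]. This paper determines the price of the missing gradient for the problem

$$\min_{x\in\mathbb R^d}\ f(x)+\tfrac12\|x\|^2,\qquad f=F_0+\sum_{i=1}^nF_i. \tag{1.1}$$

All terms are convex, $F_0$ is smooth, and $F_1,\dots,F_n$ may be non-smooth. Each of $F_1,\dots,F_n$ depends on at most $k$ linear features of $x$, and $f$ depends on at most $N$. The features and the terms are unknown. A query returns only the total $f(x)$.

Liu, Cheng, Hsieh and Tao [1] proposed drawing a set of Gaussian directions once per epoch and reusing it. They asked whether this reduces the factor $d$, and how large the set should be. The bound $O(d^{2/3}/\varepsilon^2)$ that they state for a general smooth function cannot hold, because $\Omega(d/\varepsilon^2)$ values are necessary in high dimension [4].

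Their experiments, however, have more structure than their theory uses. One is a logistic regression with fewer examples than parameters, observed through its total loss. The other is an adversarial attack, whose objective adds a squared norm to a sum of non-smooth functions of ten class scores each. Problem (1.1) is a convex model of these objectives, and it suggests the following question. *When only the total loss is observed, must the dimension multiply the number of features in the whole sum, or only the number in one term?*

The penalty is essential to this question. Without it, one could search a random subspace of dimension $O(N)$ [13]. The point found there is typically too long by a factor of order $\sqrt{d/N}$, which defeats the purpose of a regularizer or of a small perturbation.

Our contributions are as follows.

- We introduce zeroth-order residual halving with Gaussian directions (ZRH-G). It solves (1.1) with $\tilde O(dk+N^2)$ values, using $\tilde O(N)$ stored directions per epoch.
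- Its main ingredient recovers a subgradient of $f$ from its projection onto the stored directions. Carathéodory's theorem would use about $N$ full gradients for this task, and plain sampling about $1/\varepsilon^2$. We use $\tilde O(k)$, without learning the decomposition of $f$.
- We show that both terms of the bound are necessary for randomized algorithms, even with exact function values.

### 1.1 Our results

Let $x^*$ solve (1.1). Our goal is a point within distance $\varepsilon$ of $x^*$. Table 1 compares the costs. Tildes hide logarithms of $n$, $d$, $1/\varepsilon$ and the smoothness constant $L_1$.

| Method | Smooth $f$ | Non-smooth $f$ |
|---|---|---|
| Random directions [2, 3] | $\tilde O(d\sqrt{L_1})$ | $\tilde O(d/\varepsilon^2)$ for 1-Lipschitz $f$ |
| Cutting planes from values [5, 6] | $\tilde O(d^2)$ | $\tilde O(d^2)$ |
| Any gradient method, at $d$ values per gradient (Corollary 3.4) | $\tilde\Omega(dN)$ | $\tilde\Omega(dN)$ |
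| **ZRH-G** (Theorem 3.2) | $\tilde O(d+N^2)$ | $\tilde O(dk+N^2)$ |
| Any method (Theorem 3.3) | $\tilde\Omega(d+N^2)$ | $\tilde\Omega(dk+N^2)$ |

*Table 1: Number of function values. The lower bounds hold once $L_1$ and $1/\varepsilon$ exceed fixed polynomials in $N$.*

The ratio of the zeroth-order complexity to the first-order complexity is thus $\tilde O(dk/N+N)$. For $k=1$ and $N=\sqrt d$, this ratio is $\tilde O(\sqrt d)$. When $k\ll N\ll d$, the method reads far fewer numbers than the roughly $dN$ needed to describe the feature subspace.

### 1.2 Other related work

The closest algorithmic work is the iterative dual random projection of Zhang, Mahdavi, Jin, Yang and Zhu [10]; see also [11, 12]. It solves a projected problem and maps the dual solution back through the data matrix. Our outer loop is this iteration, rewritten to use only function values. For smooth $f$, mapping back takes one gradient, so our smooth bound is a short step from their idea. For non-smooth $f$, the dual solution mixes the gradients at many points, and the data matrix is unavailable. Overcoming this obstacle is our main contribution.

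Other zeroth-order methods exploit a low latent dimension [13, 14] or a small Hessian trace [15, 16]. These conditions fail for (1.1), since the penalty has full rank and the loss has kinks. Dong et al. [17] minimize non-smooth sums with nearly linearly many subgradients, but they query the terms separately and know their coordinates.

Near-quadratic lower bounds for exact function values were proved by Kerger [7] for deterministic methods and by Zhang, Zhang, Qi and Lin [8] for randomized ones. Our $dk$ lower bound is a penalized version of the bound in [8], and we include a short proof. Our $N^2$ lower bound is a reduction from the result of Dorn et al. [9] on quadratics.

We also use accuracy certificates [18], Maurey's sampling argument [19], and random perturbation before differencing [6]. Removing an error one binary digit at a time is familiar from discrepancy theory [20].

Section 2 states the assumptions. Section 3 gives the algorithm and the bounds, and Section 4 concludes. The proofs are in the appendices.

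## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms. Sums and differences of sets are Minkowski sums and differences, so $A-A=\{a-a':a,a'\in A\}$. We count function values only and place no limit on computation.

**Definition 2.1.** The *rank* of a convex function is the dimension of the span of all its subgradients. For example, $h(Wx)$ has rank at most $k$ if $W$ has $k$ rows.

**Definition 2.2.** For $\beta\ge0$, the *$\beta$-subdifferential* of $f$ at $y$ is the convex set
$$\partial_\beta f(y)=\{g:\ f(x)\ge f(y)+\langle g,x-y\rangle-\beta\ \text{ for all }x\}.$$

Adding two of the defining inequalities gives
$$\langle g-g',y-y'\rangle\ge-\beta-\beta'\qquad\text{for }g\in\partial_\beta f(y),\ g'\in\partial_{\beta'}f(y'). \tag{2.1}$$

**Assumption 2.1.** The functions $F_0,\dots,F_n:\mathbb R^d\to\mathbb R$ are convex. For known parameters $n\ge1$, $L_1\ge1$ and $1\le k\le N\le d$:

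1. $\nabla F_0$ is $L_1$-Lipschitz.
2. Each of $F_1,\dots,F_n$ has rank at most $k$, and $f$ has rank at most $N$.
3. Every $g\in\partial f(x)$ satisfies $\|g\|\le1+L_1\|x\|$.

The constants 1 in item 3 and in (1.1) are a normalization. A penalty $\frac\gamma2\|x\|^2$ and a subgradient bound $G$ at the origin reduce to this form when $f$ is replaced by $\gamma G^{-2}f(Gx/\gamma)$.

Let $\mathcal W$ be the span of the subgradients of $f$. Optimality gives $-x^*\in\partial f(x^*)\subset\mathcal W$. Applying (2.1) at $x^*$ and $0$ gives $\|x^*\|\le1$. On the ball of radius $10\sqrt d$ about the origin, all subgradients of $f$ have norm at most
$$L_0=11L_1\sqrt d.$$

**Lemma 2.1.** Let $y$ and $z$ lie in this ball, let $f$ be differentiable at $z$, and put $\beta=2L_0\|y-z\|$. Then $\nabla f(z)\in\partial_\beta f(y)$. Moreover, every $F_i$ is differentiable at $z$, and $\nabla F_i(z)\in\partial_\beta F_i(y)$.

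*Proof.* The set $\partial f(z)=\sum_i\partial F_i(z)$ is a single point, so each summand is a single point. For any convex $F$ differentiable at $z$, we have $\nabla F(z)\in\partial_bF(y)$ with
$$b=F(y)-F(z)-\langle\nabla F(z),y-z\rangle\ge0.$$
For $F=f$ this number is at most $\beta$. It is also the sum of the corresponding non-negative numbers for the $F_i$. ∎

## 3 Zeroth-order residual halving with Gaussian directions

Each epoch draws and stores a matrix $U=[u_1,\dots,u_D]\in\mathbb R^{d\times D}$ with independent $\mathcal N(0,1/D)$ entries. With $e_1,\dots,e_d$ the coordinate vectors, define
$$\hat\nabla_Uf(z)=\Big(\frac{f(z+\mu u_j)-f(z)}{\mu}\Big)_{j\le D},\qquad \hat\nabla f(z)=\Big(\frac{f(z+\mu e_j)-f(z)}{\mu}\Big)_{j\le d}.$$
The first vector estimates the *sketch* $U^\top\nabla f(z)$ and costs $D+1$ values. The second estimates the full gradient and costs $d+1$ values.

We use two routines.

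**Probe$(y)$** returns a uniformly random point of the ball of radius $\sigma$ about $y$. This keeps the finite differences away from kinks.

**Cut$(\rho,\beta)$** runs the center-of-gravity method on the ball $\|a\|\le\rho$ in $\mathbb R^D$ for
$$J(\beta)=\lceil3D\ln(80L_0/\beta)\rceil$$
steps. At step $j$ it proposes the centroid $a_j$ of the current set, receives a vector $v_j$, and keeps the part where $\langle v_j,a-a_j\rangle\le0$. It returns a probability vector $\lambda$ minimizing $\max_{\|a\|\le\rho}\sum_j\lambda_j\langle v_j,a_j-a\rangle$.

For an accuracy $\varepsilon\in(0,\frac12]$ and a failure probability $p\in(0,\frac12]$, set
$$\begin{gathered}
\delta=\frac{\varepsilon}{100},\qquad S=\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\qquad K=\Big\lceil\log_2\frac{16L_0}{\delta}\Big\rceil,\\
D=\Big\lceil4000\Big(N+\ln\frac{12S}{p}\Big)\Big\rceil,\qquad B=\Big\lceil32k\ln\frac{4nKS}{p}\Big\rceil,\\
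\beta_t=\frac{\delta}{16\sqrt d}\Big(\frac{\delta}{6nL_0\sqrt d}\Big)^{K-t},\qquad R_t=\frac{\beta_t}{\delta},\qquad \sigma=\frac{\beta_0}{12L_0},\qquad \mu=\frac{p\sigma^2}{10d^2DL_0P}.
\end{gathered}\tag{3.1}$$
Here $P=S\big(1+J(\beta_0/2)+2KJ(\delta)\big)$ is the total number of probes.

---

**Algorithm 1: ZRH-G**

Set $x_0=0$. For $s=0,\dots,S-1$:

1. Draw $U$.
2. Run Cut$(2,\beta_0/2)$, answering each $a_j$ with
$$v_j=\hat\nabla_Uf(z_j)+U^\top x_s+a_j,\qquad z_j=\mathrm{Probe}(x_s+Ua_j).$$
With the returned weights $\lambda$, set $y=x_s+U\sum_j\lambda_ja_j$ and $z'=\mathrm{Probe}(y)$. Initialize
$$b_0=\sum_j\lambda_j\hat\nabla_Uf(z_j)-\hat\nabla_Uf(z'),\qquad \hat g=\hat\nabla f(z').$$
3. For $t=0,\dots,K-1$:

   (a) Run Cut$(1,\delta)$, answering each $a_j$ with $v_j=c_j-b_t$, where
   $$c_j=\hat\nabla_Uf(z_j^+)-\hat\nabla_Uf(z_j^-),\qquad z_j^\pm=\mathrm{Probe}(y\pm R_tUa_j).$$

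   (b) Draw $B$ independent indices from the returned weights $\lambda$. Let $\hat\lambda$ be their empirical distribution.

   (c) Evaluating full gradients only at the sampled indices, update
   $$\hat g\leftarrow\hat g+2^{-t}\sum_j\hat\lambda_j\big(\hat\nabla f(z_j^+)-\hat\nabla f(z_j^-)\big),\qquad b_{t+1}=2\sum_j(\lambda_j-\hat\lambda_j)c_j.$$
4. Set $x_{s+1}=-\hat g$.

**Output:** $x_S$.

---

Step 2 identifies a mixture $\bar g=\sum_j\lambda_j\nabla f(z_j)$ such that $-\bar g$ is a better estimate of $x^*$. Only its sketch is known, and computing every gradient in the mixture would cost about $dN$ values.

Step 3 samples from a mixture instead. The sampling error is not small, but the stored directions measure it. Within each term $F_i$, the error lies in one half of a convex set of dimension at most $k$. The sum of these sets consists of differences of approximate subgradients of $f$. A new cutting-plane run can therefore express the error through gradients at new points, with half the total weight. Repeating this removes the error geometrically.

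### 3.1 Convergence analysis

**Theorem 3.1.** Under Assumption 2.1 and the parameters (3.1), with probability at least $1-p$, Algorithm 1 satisfies
$$\|x_s-x^*\|\le2^{-s}\qquad\text{for }s=0,\dots,S.$$

**Theorem 3.2.** Let $\ell=\ln\big(2ndL_1/(\varepsilon p)\big)$. Algorithm 1 returns a point within distance $\varepsilon$ of $x^*$ with probability at least $1-p$. On every run, the number of function values is
$$O\Big(\big(dk+(N+\ell)^2\big)\,\ell^2\log\tfrac1\varepsilon\Big).$$

Both theorems are proved in Appendix B. They remain valid if the function values have errors of size $e^{-C\ell^2}$, for an absolute constant $C$ (Remark B.1).

#### 3.1.1 Smooth terms

All smooth terms can be placed in $F_0$, whatever their ranks. Penalized logistic regression with $n$ examples and $c$ classes therefore costs $\tilde O(d+n^2c^2)$ values.

#### 3.1.2 Non-smooth terms

The hinge, absolute and quantile losses have $k=1$ and $N\le n$, so they cost $\tilde O(d+n^2)$ values. A multiclass margin loss with $c$ classes has $k\le c$ and $N\le nc$, so it costs $\tilde O(dc+n^2c^2)$ values. For $n\le\sqrt{d/c}$, this is the same bound as for one example, up to logarithms.

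### 3.2 Optimality

**Theorem 3.3.** There are absolute constants $c_0,C_0>0$ with the following property. Let $d\ge C_0$, $L_1\ge C_0N^2$ and $\varepsilon\le c_0/N^3$. Suppose a randomized algorithm uses at most $T$ exact values and, for every $f$ satisfying Assumption 2.1, returns a point within $\varepsilon$ of $x^*$ with probability at least $2/3$. Then
$$T\ge c_0\,\frac{dk+N^2}{\ln(2N)}.$$
If $nk\ge N$, the same bound holds on the subclass with $F_0=0$. On the subclass $f=F_0$, it holds with $k$ replaced by 1.

**Corollary 3.4.** In the same setting, an algorithm that receives a value and a subgradient at each query needs $\Omega(N/\ln(2N))$ queries.

The proofs are in Appendix C.

## 4 Conclusion

Penalized convex finite sums, observed through their total value, have zeroth-order complexity $\tilde\Theta(dk+N^2)$ at high accuracy. On this class, stored Gaussian directions do reduce the dimension factor, and about $N$ of them suffice.

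Our analysis needs convexity, so it does not cover attacks on nonlinear networks. The $N^2$ lower bound uses quadratic terms, and we have not proved it for a particular loss such as the hinge. We have not optimized the logarithmic factors or the running time.

## A Technical lemmas

We use the following bounds from [21]. For an $m\times m'$ standard Gaussian matrix with $m\ge m'$, each of the events
$$s_{\max}>\sqrt m+\sqrt{m'}+\tau,\qquad s_{\min}<\sqrt m-\sqrt{m'}-\tau \tag{A.1}$$
has probability at most $e^{-\tau^2/2}$. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values.

**Lemma A.1.** Fix a subspace $\mathcal V$ of dimension at most $N+1$. With probability at least $1-p/(4S)$, we have $\|U\|\le2\sqrt d$ and
$$|\langle U^\top v,U^\top w\rangle-\langle v,w\rangle|\le0.1\|v\|\|w\|\qquad\text{for all }v,w\in\mathcal V. \tag{A.2}$$
In particular, $0.9\|v\|\le\|U^\top v\|\le1.1\|v\|$ on $\mathcal V$.

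*Proof.* Take $\tau=0.024\sqrt D$ in (A.1), so that $e^{-\tau^2/2}\le p/(12S)$. Since $D\ge2000(N+1)$, the singular values of $U^\top$ on $\mathcal V$ lie in $[0.953,1.047]$ outside two exceptional events. This gives (A.2). Outside a third, $\|U\|\le\sqrt{d/D}+1.024\le2\sqrt d$. ∎

**Lemma A.2** (cf. [18]). Let $\rho\le2$ and $0<\beta\le1$. If all answers satisfy $\|v_j\|\le20L_0$, then the weights returned by Cut$(\rho,\beta)$ satisfy
$$\sum_j\lambda_j\langle v_j,a_j-a\rangle\le\beta\qquad\text{for all }\|a\|\le\rho.$$

*Proof.* The claim is immediate if some $v_j=0$. Otherwise each cut keeps at most a fraction $1-1/e<e^{-1/3}$ of the volume [22]. With $\theta=\beta/(80L_0)$, the final set occupies less than a fraction $\theta^D$ of the initial ball $\mathbb B$.

Hence, for every $a\in\mathbb B$, the set $(1-\theta)a+\theta\mathbb B$ contains a point $a'$ removed by some cut $j$. For this $j$,
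$$\langle v_j,a_j-a\rangle\le\langle v_j,a'-a\rangle\le20L_0\cdot4\theta=\beta.$$
Thus $\max_a\min_j\langle v_j,a_j-a\rangle\le\beta$, and the minimax theorem gives the claim. ∎

**Lemma A.3.** Let $w_1,\dots,w_J$ span a space of dimension at most $k$, and let $A=\operatorname{conv}\{\pm w_j\}$. Let $\hat\lambda$ be the empirical distribution of $B\ge16k$ independent draws from $\lambda$. With probability at least $1-e^{-B/(32k)}$,
$$2\sum_j(\lambda_j-\hat\lambda_j)w_j\in A.$$

*Proof.* By John's theorem, the span carries a Euclidean norm $|\cdot|$ whose unit ball $E$ satisfies $E\subset A\subset\sqrt kE$. Put $Y=|\sum_j(\lambda_j-\hat\lambda_j)w_j|$. Independence gives $\mathbb EY\le\sqrt{k/B}\le1/4$. Changing one draw changes $Y$ by at most $2\sqrt k/B$. McDiarmid's inequality therefore gives $\Pr(Y>1/2)\le e^{-B/(32k)}$. ∎

**Lemma A.4.** Fix $U$ with $\|U\|\le2\sqrt d$ and $y$ with $\|y\|\le7\sqrt d$, and let $z=\mathrm{Probe}(y)$. With probability at least $1-p/(2P)$, the function $f$ is differentiable at $z$ and
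$$\|\hat\nabla_Uf(z)-U^\top\nabla f(z)\|\le\sigma/2,\qquad\|\hat\nabla f(z)-\nabla f(z)\|\le\sigma/2.$$

*Proof.* Differentiability holds almost surely. Let $f_\sigma(x)$ be the average of $f$ over the ball of radius $\sigma$ about $x$. By [23],
$$\nabla f_\sigma(x)=\frac d\sigma\,\mathbb E[f(x+\sigma\omega)\,\omega],$$
where $\omega$ is uniform on the unit sphere. Hence $\nabla f_\sigma$ is $(dL_0/\sigma)$-Lipschitz within distance 1 of $y$.

Let $u$ be any of the $D+d$ directions used, and note that $\mu\|u\|\le1$. By convexity, the error
$$\frac{f(z+\mu u)-f(z)}{\mu}-\langle\nabla f(z),u\rangle$$
is non-negative. Its expectation is the same expression for $f_\sigma$ at $y$, which is at most $dL_0\mu\|u\|^2/(2\sigma)$.

The squared lengths of the directions sum to at most $5dD$. The sum of all errors thus has expectation at most $5d^2DL_0\mu/(2\sigma)=p\sigma/(4P)$. Markov's inequality completes the proof. ∎

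## B Convergence proof

### B.1 Convergence tools

Fix an epoch $s<S$, put $\Gamma=2^{-s}>\varepsilon$, and suppose that $\|x_s-x^*\|\le\Gamma$. Call the epoch *good* if the following three conditions hold.

- **(G1)** The conclusions of Lemma A.1 hold for $\mathcal V=\mathcal W+\mathbb Rx_s$.
- **(G2)** At every probe, $f$ is differentiable and both errors in Lemma A.4 are at most $\sigma$.
- **(G3)** In every round of step 3 and for every $i\ge1$, the conclusion of Lemma A.3 holds for $w_j=\nabla F_i(z_j^+)-\nabla F_i(z_j^-)$.

The parameters (3.1) give, for $0\le t<K$,
$$2L_0\sigma\le\beta_t,\qquad \sigma\le\min\{R_t,\delta/16\},\qquad 6nL_0\sqrt d\,R_t=\beta_{t+1}\le\frac{\delta}{16\sqrt d},\qquad\beta_0\le\frac{\varepsilon^2}{40}. \tag{B.1}$$

Under (G1), every probe is centered within $2+4\sqrt d+1\le7\sqrt d$ of the origin. So Lemmas 2.1 and A.4 apply. Under (G1) and (G2), we have $\|\hat\nabla_Uf(z)\|\le2L_0$ at each probe. It follows that $\|c_j\|\le4L_0$, $\|b_t\|\le16L_0$, and $\|v_j\|\le20L_0$ in every call of Cut. So Lemma A.2 also applies.

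The first lemma analyzes step 2. With the weights and probes of that step, write $g_j=\nabla f(z_j)$ and $\bar g=\sum_j\lambda_jg_j$.

**Lemma B.1.** In a good epoch, $\bar g\in\partial_{\beta_0}f(y)$ and $\|\bar g+x^*\|\le\Gamma/4$.

*Proof.* Put $y_j=x_s+Ua_j$ and $\bar a=\sum_j\lambda_ja_j$. Lemma 2.1 gives $g_j\in\partial_{2L_0\sigma}f(y_j)$. By Lemma A.2 and (G2), for every $\|a\|\le2$,
$$\sum_j\lambda_j\langle U^\top(g_j+x_s)+a_j,\ a_j-a\rangle\le\frac{\beta_0}2+4\sigma\le\beta_0-2L_0\sigma. \tag{B.2}$$

Take $a=\bar a$ and drop the non-negative term $\sum_j\lambda_j\|a_j-\bar a\|^2$. This gives
$$\sum_j\lambda_j\langle g_j,y_j-y\rangle\le\beta_0-2L_0\sigma.$$
Now average the inequalities $f(x)\ge f(y_j)+\langle g_j,x-y_j\rangle-2L_0\sigma$, and use $\sum_j\lambda_jf(y_j)\ge f(y)$. We obtain $f(x)\ge f(y)+\langle\bar g,x-y\rangle-\beta_0$, which is the first claim.

For the second claim, put $e=\bar g+x^*$ and $h=x^*-x_s$. Both vectors lie in $\mathcal V$. Since $-x^*\in\partial f(x^*)$ and $y_j-x^*=Ua_j-h$, inequality (2.1) gives
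$$\sum_j\lambda_j\langle U^\top(g_j+x^*),a_j\rangle\ge\langle e,h\rangle-2L_0\sigma. \tag{B.3}$$

We may assume $e\ne0$. Let $w$ have length $\Gamma/2$ and the direction of $U^\top e$. Choose $a=U^\top h-w$, which has norm at most $1.6$. We have
$$U^\top(g_j+x_s)+a_j=U^\top(g_j+x^*)+(a_j-U^\top h),$$
$$\langle a_j-U^\top h,\ a_j-U^\top h+w\rangle\ge-\|w\|^2/4.$$
Substituting these and (B.3) into (B.2), and then using (A.2), we get
$$\beta_0\ \ge\ \langle e,h\rangle-\langle U^\top e,U^\top h\rangle+\frac\Gamma2\|U^\top e\|-\frac{\Gamma^2}{16}\ \ge\ 0.35\,\Gamma\|e\|-\frac{\Gamma^2}{16}.$$
Since $\beta_0\le\Gamma^2/40$, it follows that $\|e\|\le\Gamma/4$. ∎

The next lemma is the core of the proof. Define
$$\mathcal Q_t=\partial_{\beta_t}f(y)-\partial_{\beta_t}f(y).$$

**Lemma B.2.** In a good epoch, suppose that $\operatorname{dist}(b_t,U^\top\mathcal Q_t)\le\delta$. Then round $t$ satisfies
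$$\Big\|\sum_j\lambda_jc_j-b_t\Big\|\le7\delta\qquad\text{and}\qquad\operatorname{dist}(b_{t+1},U^\top\mathcal Q_{t+1})\le\delta.$$

*Proof.* Choose $q^\pm\in\partial_{\beta_t}f(y)$ with $\|b_t-U^\top(q^+-q^-)\|\le\delta$. Write $g_j^\pm=\nabla f(z_j^\pm)$. By Lemma 2.1 and (B.1), $g_j^\pm\in\partial_{\beta_t}f(y\pm R_tUa_j)$. Hence (2.1) gives
$$\pm R_t\langle g_j^\pm-q^\pm,Ua_j\rangle\ge-2\beta_t.$$
Add the two inequalities and divide by $R_t=\beta_t/\delta$. Since $\|a_j\|\le1$, condition (G2) yields
$$\langle v_j,a_j\rangle\ge-4\delta-2\sigma-\delta\ge-6\delta.$$
Lemma A.2 on the unit ball says that
$$\sum_j\lambda_j\langle v_j,a_j\rangle+\Big\|\sum_j\lambda_jv_j\Big\|\le\delta.$$
The first claim follows.

For the second claim, split the doubled sampling error among the terms of $f$:
$$r_i=2\sum_j(\lambda_j-\hat\lambda_j)\big(\nabla F_i(z_j^+)-\nabla F_i(z_j^-)\big),\qquad i=0,\dots,n.$$
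By (G2) and $\|\lambda-\hat\lambda\|_1\le2$,
$$\Big\|b_{t+1}-U^\top\sum_{i=0}^nr_i\Big\|\le8\sigma\le\delta/2. \tag{B.4}$$

Every probe of this round satisfies $\|z_j^\pm-y\|\le3\sqrt d\,R_t$. By Lemma 2.1 and (B.1),
$$\nabla F_i(z_j^\pm)\in Q_i:=\partial_{\beta_{t+1}/n}F_i(y).$$
The set $Q_i-Q_i$ is convex and symmetric, so (G3) gives $r_i\in Q_i-Q_i$ for every $i\ge1$. Summing the defining inequalities shows that
$$\nabla F_0(y)+\sum_{i=1}^nQ_i\subset\partial_{\beta_{t+1}}f(y).$$
Therefore $\sum_{i=1}^nr_i\in\mathcal Q_{t+1}$.

For the smooth term,
$$\|\nabla F_0(z_j^+)-\nabla F_0(z_j^-)\|\le6L_1\sqrt d\,R_t\le\beta_{t+1}.$$
Hence $\|U^\top r_0\|\le8\sqrt d\,\beta_{t+1}\le\delta/2$. Together with (B.4), this proves the second claim. ∎

**Lemma B.3.** At the end of a good epoch, $\|\hat g-\bar g\|\le21\delta$.

*Proof.* Both $\bar g$ and $\nabla f(z')$ lie in $\partial_{\beta_0}f(y)$, by Lemmas B.1 and 2.1. Moreover,
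$$\|b_0-U^\top(\bar g-\nabla f(z'))\|\le2\sigma\le\delta. \tag{B.5}$$
By induction, Lemma B.2 applies in every round.

Let $m_t=\sum_j\hat\lambda_j(g_j^+-g_j^-)\in\mathcal W$ be the exact sampled average in round $t$. By definition, $\sum_j\hat\lambda_jc_j=\sum_j\lambda_jc_j-b_{t+1}/2$. Therefore
$$\|U^\top m_t-(b_t-b_{t+1}/2)\|\le7\delta+2\sigma\le8\delta.$$
Multiplying by $2^{-t}$ and summing, the $b_t$ telescope:
$$\Big\|U^\top\sum_{t<K}2^{-t}m_t-b_0\Big\|\le16\delta+2^{-K}\|b_K\|\le17\delta.$$

Put $q=\nabla f(z')+\sum_{t<K}2^{-t}m_t$. By (B.5), $\|U^\top(q-\bar g)\|\le18\delta$. Since $q-\bar g\in\mathcal W$, condition (G1) gives $\|q-\bar g\|\le20\delta$. Finally, (G2) gives $\|\hat g-q\|\le5\sigma\le\delta$. ∎

### B.2 Convergence analysis

*Proof of Theorem 3.1.* The claim holds for $s=0$. If it holds for $s$ and epoch $s$ is good, then Lemmas B.1 and B.3 give
$$\|x_{s+1}-x^*\|=\|\hat g+x^*\|\le\Gamma/4+21\delta\le\Gamma/2.$$

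It remains to bound the probability of a first failure, conditioning each time on the past.

- The matrix $U$ is drawn after $x_s$ is fixed. By Lemma A.1, failures of (G1) contribute at most $p/4$.
- Each probe is drawn after $U$ and its center are fixed. By Lemma A.4, failures of (G2) contribute at most $p/2$. That lemma covers $\hat\nabla f(z)$ whether or not it is later evaluated, so the subsequent choice of indices causes no dependence problem.
- The indices are drawn after the probes and weights of their round are fixed, and each $F_i$ with $i\ge1$ has rank at most $k$. By Lemma A.3, failures of (G3) contribute at most $nKSe^{-B/(32k)}\le p/4$.

The total is at most $p$. ∎

### B.3 Complexity analysis

*Proof of Theorem 3.2.* The accuracy follows from Theorem 3.1. By (3.1),
$$K=O(\ell),\qquad B=O(k\ell),\qquad D=O(N+\ell),\qquad\ln(L_0/\beta_0)=O(\ell^2).$$
An epoch makes $O(D\ell^2)$ probes, and each sketch costs $D+1$ values. It also estimates at most $1+2BK=O(k\ell^2)$ full gradients, each costing $d+1$ values. Multiplying by $S$ gives the bound. ∎

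**Remark B.1.** Lemma A.4 gives errors at most $\sigma/2$, while (G2) allows $\sigma$. The proofs therefore tolerate an arbitrary error of at most $\mu\sigma/(4\sqrt{d+D})$ in each function value. This quantity is at least $e^{-C\ell^2}$ for an absolute constant $C$.

## C Proof of the lower bounds

### C.1 The term $dk$

Replacing $k$ by $\min\{k,\lfloor d/2\rfloor\}$ changes the claimed bound by a constant factor. We may therefore write $d=m+k$ with $m\ge k$, and we may assume $m\ge3240$.

**The instance.** Let $W\in\mathbb R^{k\times m}$ have independent $\mathcal N(0,1/m)$ entries and rows $w_i$. With $\alpha=1/400$, define
$$f(x,y)=\max_{i\le k}\ \{\alpha\langle w_i,x\rangle+y_i/2\},\qquad(x,y)\in\mathbb R^m\times\mathbb R^k.$$
By (A.1), $\|W\|\le3$ with probability at least $1-e^{-m/2}$. In that case $f$ is a single 1-Lipschitz term of rank at most $k$, so it satisfies Assumption 2.1. For $k=1$ it is linear and can also serve as $F_0$.

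By duality, the $x$-part of the solution is $-\alpha W^\top\lambda$, where $\lambda$ minimizes $\alpha^2\|W^\top\lambda\|^2+\|\lambda\|^2/4$ over the simplex. Compare $\lambda$ with the uniform vector $\bar\lambda$, using $\|\lambda\|^2=\|\bar\lambda\|^2+\|\lambda-\bar\lambda\|^2$. When $\|W\|\le3$, this gives $\|\lambda-\bar\lambda\|\le6\alpha/\sqrt k$. Hence an output $(\hat x,\hat y)$ within $\alpha^2/\sqrt k$ of the solution satisfies
$$Y:=\Big\|\sum_iw_i+\frac k\alpha\hat x\Big\|\le19\alpha\sqrt k\le\frac{\sqrt k}{18}. \tag{C.1}$$

We show that (C.1) has probability at most $1/5$ for every deterministic algorithm making $T\le mk/(16\ln(ek))$ queries. Averaging over its seed then rules out a randomized algorithm with success probability $2/3$.

**The conditional law of $W$.** For each query, record the smallest index attaining the maximum. Fix a sequence $\iota\in\{1,\dots,k\}^T$. Consider the auxiliary run in which query $t$ is answered by the value of piece $\iota_t$, whether or not that piece is maximal.

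This run makes adaptive linear measurements of the rows. Given its transcript, the rows are therefore independent. The law $\gamma_i$ of $w_i$ is Gaussian with covariance $\Pi_i/m$, where $\Pi_i$ is an orthogonal projector of rank at least $m-T_i$ and $T_i=|\{t:\iota_t=i\}|$.

The true run has index sequence $\iota$ exactly when $\iota_t$ is the smallest maximizer at every auxiliary query. The two runs then coincide. Given the auxiliary transcript, this event has the form $\{w_i\in C_i\text{ for all }i\}$, where each $C_i$ is an intersection of half-spaces. Its conditional probability is $\prod_i\pi_i$, where $\pi_i=\gamma_i(C_i)$. Conditionally on it, the rows are independent with laws $\gamma_i(\cdot\mid C_i)$.

For each $\iota$, the probability that the true sequence is $\iota$ and $\prod_i\pi_i<k^{-T}/10$ is at most $k^{-T}/10$. Summing over $\iota$, with probability at least $9/10$ the true run satisfies
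$$\sum_i\big(T_i+\ln(1/\pi_i)\big)\le T\ln(ek)+\ln10\le mk/8.$$
In that case, at least $k/2$ rows have $T_i+\ln(1/\pi_i)\le m/4$.

**The remaining uncertainty.** For such a row and any point $c$,
$$\gamma_i\big(\|w_i-c\|^2\le\tfrac1{16}\big)\le e^{m/4}\,\mathbb E_{\gamma_i}e^{-4m\|w_i-c\|^2}\le e^{m/4}\,9^{-3m/8}\le e^{-m/2}.$$
After conditioning on $C_i$, this probability is at most $e^{-m/4}\le1/2$. The conditional covariance of the row thus has trace at least $1/32$. The output is determined by the transcript, so independence gives $\mathbb EY^2\ge k/64$ under the conditional law.

By the Brascamp–Lieb inequality [24], a 1-Lipschitz function has variance at most $1/m$ under a Gaussian with covariance at most $I/m$ restricted to a convex set. Since $Y$ is $\sqrt k$-Lipschitz in $W$, its conditional variance is at most $k/m$. Hence $\mathbb EY\ge\sqrt k/9$, and Chebyshev's inequality bounds the conditional probability of (C.1) by $324/m\le1/10$.

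The total probability of (C.1) is at most $1/5$. This proves $T=\Omega(dk/\ln(ek))$.

### C.2 The term $N^2$

We use the following case of [9, Theorem 2.1 and Corollary 2.2]. Consider convex quadratics $q$ on $\mathbb R^N$ with 1-Lipschitz gradient and a minimizer in the unit ball. For large $N$ and an absolute constant $c_1>0$, randomized algorithms need $\Omega(N^2)$ exact values to minimize these functions to error $c_1/N^2$. For bounded $N$, the term $N^2$ is already covered by Section C.1.

Given such a $q$, put $M=\max\{3,3N^2/c_1\}$ and
$$f(x)=q(Mx_{1:N})/M.$$
This function is $M$-smooth, has rank at most $N$, and satisfies $\|\nabla f(x)\|\le1+M\|x\|$. It is therefore admissible as $F_0$ when $L_1\ge M$. Diagonalizing $q$ also writes $f$ as a sum of $N$ convex terms of rank at most one. Grouping these terms makes $f$ admissible with $F_0=0$ whenever $nk\ge N$.

The point $y^*=Mx^*_{1:N}$ minimizes $q(y)+\|y\|^2/(2M)$. Hence
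$$\|y^*\|\le1,\qquad q(y^*)\le\min q+\frac1{2M},\qquad\|\nabla q(y^*)\|\le\frac1M.$$
If $\|\hat x-x^*\|\le\varepsilon\le M^{-3/2}$, then
$$q(M\hat x_{1:N})-\min q\le\frac1{2M}+\varepsilon+\frac{M^2\varepsilon^2}{2}\le\frac2M.$$

Run an algorithm for (1.1) independently $O(\log N)$ times. Among the resulting points $M\hat x_{1:N}$ and the origin, keep the one with the smallest value of $q$. Its error is always at most $1/2$, and is at most $2/M$ with probability at least $1-1/M$. The error is thus at most $c_1/N^2$ both with high probability and in expectation. The cited bound gives $(T+1)\log N=\Omega(N^2)$. Together with Section C.1, this proves Theorem 3.3. ∎

*Proof of Corollary 3.4.* The instance of Section C.2 is a quadratic in $N$ known coordinates. Central differences therefore give its value and exact gradient from $2N+1$ function values. An algorithm with $T$ first-order queries yields one with $(2N+1)T$ value queries, and the bound of Section C.2 gives $T=\Omega(N/\ln(2N))$. ∎
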